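# Iterated Model Projection: Which Divergences Converge, and Applications to Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model projection corrects a probabilistic classifier by replacing it with the nearest one, in f-divergence, that meets a list of linear constraints. We determine for which convex f such corrections can be applied one after another. Up to normalization, the answer is $1-1/t\le f'(t)\le\log t$, so cross-entropy and KL-divergence are the two extreme choices. Inside this range, successive projections converge in any order and on any feature space. Outside it, they can cycle forever although the constraints are compatible, and enforcing a constraint that the true model satisfies can worsen every strictly proper loss. For smooth f outside the range, three constraint sets produce a cycle, and suitable constraints steer the classifier to an arbitrary target. We also characterize all smooth divergences whose model projections never cycle, and prove a converse to Bregman's theorem: among smooth divergences on $\mathbb R^n$, $n\ge3$, only those with Bregman projections never cycle. The cycles occur for statistical parity, equalized odds, and overall accuracy equality.**

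## I. Introduction

A classical way to meet several constraints is to project onto them one at a time. Csiszár [1] proved that this works for KL-projections onto linear families over a finite alphabet. Bregman [2] proved it for the divergences now named after him. Later work treats arbitrary orders [3], channels [4], and exponential rates [5]. These results rest on a Pythagorean theorem, and KL-divergence is the only f-divergence on the simplex that is a Bregman divergence [6]. Convergence is also known for reverse KL-projections in finite dimension [7], and for Rényi projections onto suitably deformed families [8].

Alghamdi, Asoodeh, Wang, Calmon, Wei, and Natesan Ramamurthy [9] introduced *model projection*, which projects a conditional distribution in an averaged f-divergence. They applied it to make classifiers fair, and [10] turned it into a scalable algorithm. Their theory contains earlier methods based on KL-divergence [11] and on cross-entropy [12], and it leaves the choice of f to the user. However, a deployed classifier may be corrected many times, for different attributes and by different parties. We ask which f allow such corrections to be composed.

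The answer is that, after an affine normalization, f must satisfy

$$1-\frac1t\;\le\; f'(t)\;\le\;\log t\qquad\text{for all }t>0. \tag{1}$$

The left side corresponds to cross-entropy and the right side to KL-divergence. Thus the two examples that motivated [9] are the boundary of the valid range. The classification covers every convex f, with no smoothness assumption, and it also holds for ordinary information projection on finite alphabets.

We then consider general smooth divergences. Their model projections never cycle exactly when they obey a three-point inequality with respect to some Bregman divergence. On $\mathbb R^n$ with $n\ge3$, the absence of cycles forces the projections to be Bregman projections, even when there is no averaging.

The inequalities in (1) have appeared as *sufficient* conditions for entropy-like proximal methods, in work of Iusem, Svaiter, and Teboulle [13], [14]. The scalar estimate behind our Theorem 1 comes from that work. Auslender and Teboulle [15] later took the three-point inequality as an axiom. Our main contribution is that these conditions are *necessary*, which to our knowledge is new. Csiszár's characterization of Bregman rules [16] assumes locality and transitivity, and [17] asks which f-divergences retain the classical projection property. We assume only that the iteration does not cycle.

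Several ideas in the proofs are borrowed. Sums around loops come from cyclic monotonicity [18, Sec. 24]. Deducing integrability from the absence of closed descending curves goes back to Carathéodory [19] and to Ville (see [20]). Our three-set example adapts Hundal's slow transport by two convex sets [21] and the realization of self-contracted curves as gradient flows [22].

All proofs are in the Appendix.

**Notation.** We write $[c]=\{1,\dots,c\}$, $\Delta_c$ for the probability simplex, and $u$ for the uniform vector. A *population* is a probability space $(\mathcal X,P_X)$; a finite population has finitely many points, each of positive mass. A *model* is a measurable map $h:\mathcal X\to\Delta_c$, defined up to null sets. It is *interior* if its coordinates are bounded away from zero. The class $\mathcal M$ consists of the models with $\mathbb E\sum_j|\log h_j|<\infty$. We put $\langle a,b\rangle=\mathbb E[a(X)^Tb(X)]$ and $\|a\|_1=\mathbb E\sum_j|a_j|$. Ratios and scalar functions act coordinatewise.

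## II. Iterated Model Projection Formulation

### A. Model Projection

Throughout, $f:(0,\infty)\to\mathbb R$ is convex and not affine, $f(1)=0$, and $f(0)=f(0^+)$. Its right derivative is denoted by $\psi$. For models $q$ and $p\in\mathcal M$, let

$$D_f(q\|p)=\mathbb E\sum_{j\in[c]}p_j\,f(q_j/p_j). \tag{2}$$

The choice $f(t)=t\log t$ gives $D_{\mathsf{kl}}(q\|p)$. The choice $f(t)=-\log t$ gives $D_{\mathsf{kl}}(p\|q)$, which is cross-entropy up to a constant.

A *projection* of $p$ onto a set $\mathcal F$ is a minimizer of $D_f(\cdot\|p)$ over $\mathcal F$. It is unique if f is strictly convex and the minimum is finite. As in [9], a *linear family* is a set

$$\mathcal F=\{h:\ \mathbb E[G(X)^Th(X)]\le0\}, \tag{3}$$

where $G:\mathcal X\to\mathbb R^{c\times k}$ is bounded and measurable. This form includes equalities and nonzero right-hand sides.

### B. Cycles: Problem Setup

**Definition 1.** A *cycle* consists of a finite population, linear families $\mathcal F_1,\dots,\mathcal F_m$ with a common interior model, and interior models $h_0,h_1,\dots,h_m=h_0$, not all equal, such that each $h_i$ is a projection of $h_{i-1}$ onto $\mathcal F_i$.

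**Example 1.** Take Pearson's $\chi^2$-divergence, a one-point population, and $c=3$. The families $\{2h_1-h_2=1/3\}$ and $\{2h_2-h_1=1/3\}$ meet at $u$. The projection of $p=(1,2,6)/9$ onto the first is $q=(2,1,6)/9$, since $q/p-1=(1,-\tfrac12,0)$ is normal to it. By symmetry, the projection of $q$ onto the second is $p$.

### C. Connection between Cycles and Loops

For interior models $p,q,r$, put $N(q,p)=\psi(q/p)$ and

$$\mathcal H(p,q)=\{h:\langle N(q,p),h-q\rangle\ge0\},\qquad \Theta_r(p,q)=\langle N(q,p),q-r\rangle. \tag{4}$$

The subgradient inequality shows that $q$ is a projection of $p$ onto every $\mathcal F$ with $q\in\mathcal F\subset\mathcal H(p,q)$. If $\Theta_r(p,q)<0$, then $r$ is strictly feasible for $\mathcal H(p,q)$. If $\Theta_r(p,q)=0$, then $r$ satisfies the corresponding equality.

Now regard positive probability vectors as constant models. Call $p_0,\dots,p_m=p_0$ a *negative loop* for $r$ if

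$$\sum_{i=1}^m\Theta_r(p_{i-1},p_i)<0. \tag{5}$$

Only the sum is required to be negative. Averaging over a population turns this into a statement about every step, because we can place one individual at each position of the loop and advance them all together.

**Lemma 1.** *Suppose that $r$ has a negative loop of length $m$, and that $\Theta_r(r,z)>0$ for some positive vector $z$. Then there is a cycle of length $m$ in which all $\Theta_r(h_{i-1},h_i)$ equal the same negative number. There is also one in which they all equal zero.*

## III. Iterated Model Projection Theory

**Definition 2.** The function f is *intermediate* if, for some $a>0$,

$$a(1-1/t)\le\psi(t)-\psi(1)\le a\log t\qquad\text{for all }t>0. \tag{6}$$

The squared Hellinger distance and the Jensen–Shannon and Jeffreys divergences are intermediate. Total variation, triangular discrimination, and both $\chi^2$-divergences are not. Neyman's $\chi^2$, given by $f(t)=(t-1)^2/t$, satisfies all the assumptions that [9] places on f.

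We begin with the positive results. Let $\kappa(t)=\log t-1+1/t\ge0$.

**Theorem 1.** *Let f be intermediate and $p\in\mathcal M$. Let $\mathcal F$ be a convex, $\|\cdot\|_1$-closed set that contains an interior model. Then $p$ has a projection onto $\mathcal F$. Every projection $q$ lies in $\mathcal M$ and satisfies, for all $w\in\mathcal F$,*

$$D_{\mathsf{kl}}(w\|p)\ \ge\ D_{\mathsf{kl}}(w\|q)+\mathbb E\sum_j\min(w_j,q_j)\,\kappa(q_j/p_j). \tag{7}$$

In particular, the projection cannot increase the log-loss if the true $P_{Y|X}$ lies in $\mathcal F$.

**Theorem 2.** *Let f be intermediate and $h_0\in\mathcal M$. Let $h_i$ be a projection of $h_{i-1}$ onto a closed convex set $\mathcal F_i$. Suppose that all the $\mathcal F_i$ contain a model $r$ whose coordinates are at least $\rho>0$.*

*(a) We have $\sum_{i\ge1}D_{\mathsf{kl}}(h_i\|h_{i-1})\le D_{\mathsf{kl}}(r\|h_0)/\rho$.*

*(b) Suppose the $\mathcal F_i$ range over finitely many linear families, each used infinitely often. Then $h_i$ converges in $\|\cdot\|_1$ to a model $h_\infty$ in their intersection $\mathcal F$. Moreover, $D_{\mathsf{kl}}(w\|h_\infty)\le D_{\mathsf{kl}}(w\|h_0)$ for all $w\in\mathcal F$.*

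*(c) If, in addition, each family is used in every block of $m$ consecutive steps, then $\|h_i-h_\infty\|_1$ decays geometrically.*

We do not claim that $h_\infty$ is the projection of $h_0$ onto $\mathcal F$. The next result shows that both theorems fail for every other f.

**Theorem 3.** *If f is not intermediate, there is $\rho_0\in(0,\frac12)$ such that the following hold for every $c\ge2$, every $\rho\in(0,\rho_0]$, and the constant model*

$$r=\Big(\rho,\tfrac{1-\rho}{c-1},\dots,\tfrac{1-\rho}{c-1}\Big). \tag{8}$$

*(a) There is a cycle in which each $\mathcal F_i$ is a single constraint, satisfied by $r$ and violated by $h_{i-1}$. The constraints can be taken to be all equalities, or all inequalities that $r$ satisfies strictly.*

*(b) On some finite population there are interior models $p,q$ with $\Theta_r(p,q)<0$ such that, when the labels follow $r$, the expected loss of $q$ exceeds that of $p$ for every strictly proper loss.*

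Theorems 1–3 together give the classification.

**Corollary 1.** *The following are equivalent.*

1. *The function f is intermediate.*
2. *There is no cycle.*
3. *The convergence in Theorem 2(b) always holds.*
4. *Projecting an interior model onto a linear family that contains the true, interior, model never increases the log-loss.*
5. *Statement 4 holds for at least one strictly proper loss.*

**Remark 1.** The quantity $\Theta_r$ depends only on joint laws on $\mathcal X\times[c]$. Hence our cycles also give cycles of ordinary information projections on that alphabet. The classification for information projection on finite alphabets is therefore the same.

**Remark 2.** The power divergence with $\psi(t)=(t^\beta-1)/\beta$ is intermediate exactly when $-1\le\beta\le0$, since this expression increases with $\beta$. For every other $\beta$, Appendix D gives a cycle of length two.

For smooth f we can say more about the failure.

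**Theorem 4.** *Let f be twice continuously differentiable, with $f''>0$, and not intermediate. Let $r$ be as in Theorem 3.*

*(a) With binary labels and a four-point population, there is a cycle that uses only three distinct linear families.*

*(b) Let $X$ be uniform on $[0,1]$, and let $y,h\ne r$ be any interior models taking finitely many values. Then finitely many projections carry $y$ exactly to $h$, each onto a half-space for which $r$ is strictly feasible.*

**Remark 3.** The number three cannot be lowered. The function $f(t)=(t-1)^2(1+1/t)$ is not intermediate, and its divergence is symmetric. When two families alternate, symmetry gives $D_f(h_{i+1}\|h_i)\le D_f(h_i\|h_{i-1})$, with equality only if $h_{i+1}=h_{i-1}$. A cycle would therefore be a pair that minimizes $D_f$ in each argument separately. By joint convexity and differentiability, this pair is a global minimizer, so its two members coincide.

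We now pass to general divergences. Models take values in an open convex set $U\subset\mathbb R^n$, such as the interior of the simplex, and all of them count as interior. Projections minimize $\mathbb E[D(q(X),p(X))]$ subject to finitely many affine inequalities.

**Assumption I:**

(a) For each $p\in U$, the function $D(\cdot,p)$ is strictly convex and is minimized at $p$.

(b) The gradient $N(q,p)=\nabla_qD(q,p)$ is continuously differentiable on $U\times U$.

(c) The matrix $g(p)=\nabla_q^2D(q,p)|_{q=p}$ is positive definite.

Write $B_\Phi(r,p)=\Phi(r)-\Phi(p)-\nabla\Phi(p)^T(r-p)$ for the Bregman divergence of $\Phi$.

**Theorem 5.** *Under Assumption I, there is no cycle on any finite population if and only if $g=\nabla^2\Phi$ for some $\Phi$ and*

$$N(q,p)^T(r-q)\ \le\ B_\Phi(r,p)-B_\Phi(r,q)\qquad\text{for all }p,q,r\in U. \tag{9}$$

If $U=\mathbb R^n$, the two sides of (9) are affine functions of $r$ that must have the same slope. Then $D(\cdot,p)$ equals $B_\Phi(\cdot,p)$ up to a constant. The room between the two bounds in (1) thus exists because the simplex has a boundary.

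Theorem 5 uses populations of every size. On $\mathbb R^n$, the one-point population already determines the projections. This is the converse to Bregman's theorem.

**Theorem 6.** *Let Assumption I hold on $U=\mathbb R^n$, with $n\ge3$ and $g$ of class $C^2$. Consider a one-point population. There is no cycle of projections onto hyperplanes if and only if, for some $\Phi$ with positive definite Hessian, $D$ and $B_\Phi$ have the same projections onto every nonempty closed convex set.*

## IV. Application to Fair Machine Learning

### A. Fairness Criteria

Let $Y\in[c]$ be the label, let $S$ be a sensitive attribute with finitely many values, and let $\widehat Y$ be drawn from $h(X)$. We assume that every pair of values of $(S,Y)$ has positive probability. The three criteria in [9] require

$$\big|\Pr(A\mid B,S=s)-\Pr(A\mid B)\big|\le\alpha\Pr(A\mid B) \tag{10}$$

for every $s$ and all the events in Table 1.

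| Criterion | $A$ | $B$ |
|---|---|---|
| Statistical parity | $\widehat Y=j$ | sure event |
| Equalized odds | $\widehat Y=j$ | $Y=l$ |
| Overall accuracy equality | $\widehat Y=Y$ | sure event |

*Table 1: The events in (10), where $j,l\in[c]$.*

Each criterion defines a linear family [9, Lemma 1]. It contains the uniform model $u$ for every tolerance $\alpha\ge0$.

### B. Repeated Discrimination Correction

Apply Theorem 2 with $r=u$ and $\rho=1/c$. Part (b) below also uses Pinsker's inequality.

**Corollary 2.** *Let f be intermediate, and start from a classifier $y\in\mathcal M$.*

*(a) Given finitely many attributes, criteria, and tolerances, correcting for them in rotation converges geometrically to a classifier that meets all of them.*

*(b) Suppose an auditor adaptively presents any sequence of fairness constraints, scaled so that the entries of $G$ lie in $[-1,1]$, and each is enforced by projection. At most $2c\,D_{\mathsf{kl}}(u\|y)/\varepsilon^2$ of them are violated by $\varepsilon$ or more when presented.*

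### C. Failure for Other Divergences

The constraints in Theorems 3 and 4(b) can be realized as fairness criteria. The starting point can be the perfectly calibrated classifier $P_{Y|X}$.

**Theorem 7.** *Let f be strictly convex and not intermediate, and let $c\ge1/\rho_0$.*

*(a) Fix a criterion in Table 1 and let $\alpha=0$. There is a finitely supported law of $(X,Y,S_1,\dots,S_m)$ such that $P_{Y|X}$ is unfair for $S_1$, and correcting it for $S_1,\dots,S_m$ in turn returns exactly $P_{Y|X}$. For statistical parity and overall accuracy equality, the same holds for every sufficiently small $\alpha>0$.*

*(b) Let f, $y$, and $h$ be as in Theorem 4(b), with $r=u$, and let $P_{Y|X}=y$. For every sufficiently small $\alpha>0$, there are binary attributes such that successive corrections for overall accuracy equality turn $y$ into $h$.*

For example, the final classifier in (b) can put probability $0.99$ on each individual's least likely label. The attributes here are chosen adversarially, and the required number of classes depends on f.

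## References

[1] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.

[2] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Comput. Math. Math. Phys.*, vol. 7, 1967.

[3] H. H. Bauschke and J. M. Borwein, "Legendre functions and the method of random Bregman projections," *J. Convex Anal.*, vol. 4, 1997.

[4] P. Perrone and N. Ay, "Iterative scaling algorithm for channels," arXiv:1603.07181, 2016.

[5] S. Eckstein and A. Lakhal, "Exponential convergence of general iterative proportional fitting procedures," arXiv:2502.20264, 2025.

[6] S. Amari, "α-divergence is unique, belonging to both f-divergence and Bregman divergence classes," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] H. H. Bauschke and D. Noll, "The method of forward projections," *J. Nonlinear Convex Anal.*, vol. 3, 2002.

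[8] M. Ashok Kumar and I. Sason, "Projection theorems for the Rényi divergence on α-convex sets," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] W. Alghamdi, S. Asoodeh, H. Wang, F. P. Calmon, D. Wei, and K. Natesan Ramamurthy, "Model projection: Theory and applications to fair machine learning," in *IEEE Int. Symp. Inf. Theory*, 2020.

[10] W. Alghamdi, H. Hsu, H. Jeong, H. Wang, P. W. Michalak, S. Asoodeh, and F. P. Calmon, "Beyond Adult and COMPAS: Fairness in multi-class prediction," arXiv:2206.07801, 2022.

[11] H. Jiang and O. Nachum, "Identifying and correcting label bias in machine learning," arXiv:1901.04966, 2019.

[12] D. Wei, K. Natesan Ramamurthy, and F. P. Calmon, "Optimized score transformation for fair classification," in *AISTATS*, 2020.

[13] A. N. Iusem, B. F. Svaiter, and M. Teboulle, "Entropy-like proximal methods in convex programming," *Math. Oper. Res.*, vol. 19, 1994.

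[14] M. Teboulle, "Convergence of proximal-like algorithms," *SIAM J. Optim.*, vol. 7, 1997.

[15] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, 2006.

[16] I. Csiszár, "Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems," *Ann. Statist.*, vol. 19, 1991.

[17] J. Bec, T. Le Corre, and A. Garivier, "On minimum divergence for distribution reconstruction," arXiv:2610.21872, 2026.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[19] C. Carathéodory, "Untersuchungen über die Grundlagen der Thermodynamik," *Math. Ann.*, vol. 67, 1909.

[20] L. Hurwicz and M. K. Richter, "Ville axioms and consumer theory," *Econometrica*, vol. 47, 1979.

[21] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, 2004.

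[22] E. Durand-Cartagena and A. Lemenant, "Self-contracted curves are gradient flows of convex functions," *Proc. Amer. Math. Soc.*, vol. 147, 2019.

[23] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

## APPENDIX

### A. Notation

For a fixed $r$, write $K(h)=D_{\mathsf{kl}}(r\|h)$.

Under Assumption I, define $\mathcal H$ and $\Theta_r$ by (4). Let $\omega_r$ be the one-form whose value at $p$ on a vector $v$ is $(p-r)^Tg(p)v$. We have $N(q,p)=g(p)(q-p)+o(|q-p|)$ locally uniformly. Hence every $C^1$ path $\gamma$ on a compact interval satisfies

$$\Theta_r\big(\gamma(s),\gamma(s+\delta)\big)=\delta\,\omega_r(\dot\gamma(s))+o(\delta)\quad\text{uniformly in }s. \tag{11}$$

A path with $\omega_r(\dot\gamma)<0$ throughout can therefore be cut into finitely many steps with $\Theta_r<0$. For $f\in C^2$ on a finite population, expanding $\psi$ at 1 gives (11) with $\omega_r=f''(1)\,dK$.

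In Appendices D and E, a number $p\in(0,1)$ stands for the vector $(p,\frac{1-p}{c-1},\dots,\frac{1-p}{c-1})$. With $r$ as in (8),

$$\Theta_r(p,q)=(q-\rho)\bar N(q,p),\qquad \bar N(q,p)=\psi\Big(\frac qp\Big)-\psi\Big(\frac{1-q}{1-p}\Big). \tag{12}$$

### B. Proof of Theorem 1

Rescaling f and adding a multiple of $t-1$ do not change projections. We may thus assume $a=1$ and $\psi(1)=0$. The left derivative of f is the left limit of $\psi$, so it also obeys (6). Integrating (6) gives

$$0\le f(t)\le(t\log t-t+1)+(t-1-\log t).$$

Thus $D_f(w\|p)\le D_{\mathsf{kl}}(w\|p)+D_{\mathsf{kl}}(p\|w)<\infty$ for every interior $w$. The functional $D_f(\cdot\|p)$ is convex, and it is lower semicontinuous in $L^2$ by Fatou's lemma. The set $\mathcal F$ is weakly compact in $L^2$. Hence a minimizer exists and the minimum is finite.

Let $q$ be any minimizer, and let $w\in\mathcal F$ be interior. The quotients

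$$\frac{p_j}{\varepsilon}\Big[f\Big(\frac{q_j+\varepsilon(w_j-q_j)}{p_j}\Big)-f\Big(\frac{q_j}{p_j}\Big)\Big]$$

are integrable at $\varepsilon=1$ and decrease as $\varepsilon\downarrow0$. By minimality, their sum over $j$ has nonnegative expectation. Where $q_j=0$ the limit is $-\infty$, because $\psi(0^+)=-\infty$. Elsewhere the limit is $s_j(w_j-q_j)$, where $s_j$ is a one-sided derivative of f at $t_j=q_j/p_j$. Monotone convergence gives $q>0$ almost surely and $\langle s,w-q\rangle\ge0$.

Now use the identity

$$w_j\log t_j=s_j(w_j-q_j)+(q_j-p_j)+w_j(\log t_j-s_j)+q_j\Big(s_j-1+\frac1{t_j}\Big).$$

By (6), the last two brackets are nonnegative. Their sum is $\kappa(t_j)$. Summing over $j$ and integrating yields

$$\langle w,\log(q/p)\rangle\ge\mathbb E\sum_j\min(w_j,q_j)\kappa(t_j)\ge0.$$

Since $w$ is interior and $p\in\mathcal M$, this proves both $q\in\mathcal M$ and (7).

For a general $w\in\mathcal F$, apply the last display to $(1-\varepsilon)w+\varepsilon r$ with $r\in\mathcal F$ interior, and let $\varepsilon\downarrow0$. The left side is linear in $w$, and Fatou's lemma handles the right side. ∎

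### C. Proof of Theorem 2

For a linear family (3), let $Lh=\mathbb E[G^Th]$, and let $\nu(h)$ be the Euclidean norm of the positive part of $Lh$. The violation $\nu$ is Lipschitz with respect to $\|\cdot\|_1$.

**Lemma 2.** *Let $\mathcal F$ be a nonempty linear family and let $M<\infty$. There is a constant $C$ with the following property. If $\mathbb E\sum_j|\log h_j|\le M$ and $C\nu(h)\le1$, then some $w\in\mathcal F$ satisfies $D_{\mathsf{kl}}(w\|h)\le C^2\nu(h)^2$.*

*Proof.* Let $V=\{Le: e\text{ bounded},\ \sum_je_j=0\}$. If $V=\{0\}$, every model is feasible, so assume otherwise.

A vector $\lambda$ is orthogonal to $V$ exactly when the coordinates of $G(X)\lambda$ are almost surely equal. Let $\operatorname{osc}$ denote the largest coordinate minus the smallest. By compactness, $\mathbb E\operatorname{osc}(G\lambda)^2\ge\sigma>0$ for all unit vectors $\lambda\in V$.

Define $e^\lambda_j=h_j\big((G\lambda)_j-h^TG\lambda\big)$ and $\Sigma_h\lambda=Le^\lambda\in V$. For every $\eta\in(0,1)$,

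$$\lambda^T\Sigma_h\lambda=\mathbb E\operatorname{Var}_{h(X)}(G\lambda)\ge\frac\eta2\,\mathbb E\big[\operatorname{osc}(G\lambda)^2\,\mathbf 1\{\min_jh_j\ge\eta\}\big].$$

Markov's inequality gives $\Pr(\min_jh_j<\eta)\le M/\log(1/\eta)$. Since $G$ is bounded, a small $\eta$ independent of $h$ makes the right side at least $\eta\sigma/4$ for unit $\lambda\in V$. Thus $\Sigma_h$ has a uniformly bounded inverse on $V$.

Hoffman's bound [23] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Fix $r\in\mathcal F$ and apply the bound to $\{z\in Lr+V:z\le0\}$. Since $Lh\in Lr+V$, we obtain $v\in V$ with $Lh+v\le0$ and $|v|=O(\nu(h))$.

Set $w=h+e^\lambda$ with $\lambda=\Sigma_h^{-1}v$. Then $Lw\le0$ and $|w_j/h_j-1|\le C\nu(h)$. Hence $w\in\mathcal F$, and $D_{\mathsf{kl}}(w\|h)\le\chi^2(w\|h)\le C^2\nu(h)^2$. ∎

*Part (a).* We have $\min(r_j,q_j)\ge\rho q_j$ and $\mathbb E\sum_jq_j\kappa(q_j/p_j)=D_{\mathsf{kl}}(q\|p)$. Apply (7) with $w=r$ and sum over the steps.

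This also shows that $\rho\,\mathbb E\sum_j|\log h_{i,j}|\le K(h_0)+\log c$. So the constant in Lemma 2 can be chosen uniformly over the iterates. By Pinsker's inequality, $\|h_i-h_{i-1}\|_1\to0$.

*Part (b).* We show that the violations of all the families tend to zero along a common subsequence. This is clear for a single family, so suppose it holds for a proper subcollection $J$ along times $i_l\to\infty$.

Lemma 2 gives models $w_l$ in the intersection of $J$ with $D_{\mathsf{kl}}(w_l\|h_{i_l})\to0$. Let $i_l'>i_l$ be the next time a family outside $J$ is used. After passing to a subsequence, it is always the same family. By (7), $D_{\mathsf{kl}}(w_l\|h_{i_l'-1})\to0$. Since the steps tend to zero, $\|w_l-h_{i_l'}\|_1\to0$. Along the times $i_l'$, the violations of $J$ therefore tend to zero and the new family is satisfied. Induction proves the claim.

Let $d_i=\inf_{w\in\mathcal F}D_{\mathsf{kl}}(w\|h_i)$. This sequence is nonincreasing by (7), and it tends to zero by the claim and Lemma 2. For $i'\ge i$, inequality (7) and Pinsker's inequality give

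$$\|h_{i'}-h_i\|_1\le2\sqrt{2d_i}. \tag{13}$$

So the iterates converge, and the limit lies in the closed set $\mathcal F$. The last assertion follows from (7) and Fatou's lemma.

*Part (c).* Consider one step $p\to q$ and any $w\in\mathcal F$. On coordinates where $p_j,q_j\in[w_j/4,4w_j]$, the quantity $\min(w_j,q_j)\kappa(q_j/p_j)$ is at least an absolute constant times $(q_j-p_j)^2/w_j$.

On the remaining coordinates, put $T=(\sqrt{w_j}-\sqrt{p_j})^2+(\sqrt{w_j}-\sqrt{q_j})^2$. Then $T\ge w_j/4$, and each of $p_j,q_j$ is at most $\max(4w_j,4T)$. Hence $|q_j-p_j|\le16T$.

Use Cauchy–Schwarz on the first set of coordinates. On the second, use that squared Hellinger distance is at most KL-divergence. With (7), this gives

$$\|q-p\|_1\le C_1\sqrt{D_{\mathsf{kl}}(w\|p)-D_{\mathsf{kl}}(w\|q)}+32D_{\mathsf{kl}}(w\|p).$$

Every family contains one of $h_{i+1},\dots,h_{i+m}$. So $\nu(h_i)$ is at most a constant times the total length of these $m$ steps. Taking the infimum over $w$ and applying Lemma 2, we get for all large $i$

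$$\sqrt{d_i}\le C\nu(h_i)\le C_2\big(\sqrt{d_i-d_{i+m}}+d_i\big).$$

Since $d_i\to0$, eventually $d_{i+m}\le(1-1/(4C_2^2))\,d_i$. Now apply (13). ∎

### D. Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Let $X$ be uniform on $\mathbb Z_m$, and set $h_i(x)=p_{x+i}$. Then each $\Theta_r(h_{i-1},h_i)$ is the sum (5) divided by $m$. Since $\Theta_r(p,p)=0$, the loop is not constant, so the $h_i$ are not all equal. The families $\mathcal H(h_{i-1},h_i)$ give the first cycle.

The loop $z,r,\dots,r,z$ of length $m$ has sum $\Theta_r(r,z)>0$, because $\Theta_r(\cdot,r)=0$. Run it on a second copy of $\mathbb Z_m$, and weight the two copies so that their contributions cancel. The corresponding equality constraints give the second cycle. ∎

**Lemma 3.** *If f is not intermediate, the model (8) has a negative loop for every sufficiently small $\rho>0$.*

*Proof.* Suppose first that $\psi$ jumps at 1 by $J>0$. By (12), the sum along $\frac12,\frac12+2\varepsilon,\frac12+\varepsilon,\frac12$ tends to $-(\frac12-\rho)J$ as $\varepsilon\downarrow0$. This is negative for $\rho<\frac12$.

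Otherwise $\psi$ is continuous at 1, and we may assume $\psi(1)=0$. For positive numbers $b_0,\dots,b_m=b_0$, consider the loop $p_i=\varepsilon b_i$. Its sum is

$$\sum_i(\varepsilon b_i-\rho)\big[\psi(b_i/b_{i-1})+o(1)\big]\qquad(\varepsilon\downarrow0).$$

It therefore suffices to find numbers $b_i$ with

$$\sum_i\psi(b_i/b_{i-1})>0\qquad\text{or}\qquad\sum_ib_i\,\psi(b_i/b_{i-1})<0. \tag{14}$$

In the first case, fix $\rho$ and take $\varepsilon$ small. In the second, fix a small $\varepsilon$ that makes the sum negative at $\rho=0$; it stays negative for all small $\rho$.

Fix $s<1<t$. Start at 1 and multiply by $s$ a total of $l$ times. Then multiply once by a factor in $[1,t)$, chosen so that repeated multiplication by $t$ returns exactly to 1. As $l\to\infty$, the two sums in (14) are

$$l\,|\log s|\Big(\frac{\psi(t)}{\log t}-\frac{\psi(s)}{\log s}\Big)+O(1)\qquad\text{and}\qquad\frac{\psi(t)}{1-1/t}-\frac{\psi(s)}{1-1/s}+o(1).$$

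If (14) never holds, there are thus real numbers $a,a'$ such that, for all $s<1<t$,

$$\frac{\psi(t)}{\log t}\le a\le\frac{\psi(s)}{\log s},\qquad\frac{\psi(s)}{1-1/s}\le a'\le\frac{\psi(t)}{1-1/t}.$$

This says that $a'(1-1/t)\le\psi(t)\le a\log t$ on all of $(0,\infty)$. The two bounds touch at $t=1$, so $a=a'$. Monotonicity of $\psi$ gives $a\ge0$, and $a=0$ would make f affine. Hence f is intermediate, a contradiction. ∎

For the power divergences of Remark 2, take $b=(1,2,1)$. If $\beta>0$, then $\psi(t)>\log t$ for $t\ne1$, and the first alternative in (14) holds. If $\beta<-1$, then $\psi(t)<1-1/t$ for $t\neq1$, and the second holds.

*Proof of Theorem 3.* Choose $t_0$ with $\psi(t_0)\ne\psi(1)$. Take $\rho_0<\min(\frac12,1/t_0)$ small enough for Lemma 3. Then $z=\rho t_0$ satisfies $\Theta_r(r,z)>0$, and Lemma 1 gives the cycles.

For a step $p\to q$ of either cycle,

$$\langle N(q,p),q-p\rangle=\mathbb E\sum_j\big(\psi(q_j/p_j)-\psi(1)\big)(q_j-p_j).$$

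Every term is nonnegative. If all of them vanished, then $N(q,p)$ would be identically $\psi(1)$ and the sum (5) would be zero. Hence $p\notin\mathcal H(p,q)$, which proves (a).

For (b), take one step of the first cycle in Lemma 1. Add a point of small mass whose prediction changes from $r$ to $z$. Then $\Theta_r$ remains negative. On $\mathbb Z_m$, the predictions are only permuted among individuals of equal mass and equal label distribution, so the expected loss there is unchanged. At the added point, every strictly proper loss increases. ∎

### E. Proof of Theorem 4

Normalize f so that $f''(1)=1$.

*Part (a).* Let $c=2$, and describe models by their first coordinate. Population weights are left unnormalized, which affects no signs. We construct a descending path whose endpoint can be projected back to its start. We then make two families follow the path.

**The path.** The increments of $K$ sum to zero around a negative loop. So there are numbers $p\neq q$ and $\eta>0$ with

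$$\Theta_r(p,q)-K(q)+K(p)=-2\eta.$$

On three points with weights $(\theta,1,1)$, define for $s\in[0,1]$

$$\gamma_1(s)=q+s(p-q),\qquad\gamma_2(s)=\tfrac12+\theta Rs,\qquad\gamma_3(s)=\tfrac12-\theta Rs-\theta\,\frac{K(\gamma_1(s))+\eta s}{K'(1/2)}.$$

Here $K'(1/2)>0$ because $\rho<\frac12$. Choose $R>0$ so large that $\dot\gamma_3<0$. As $\theta\downarrow0$, a first-order expansion gives

$$\frac{d}{ds}K(\gamma(s))=-\theta\eta+o(\theta)\ \text{ uniformly in } s,\qquad\Theta_r(\gamma(1),\gamma(0))=-\theta\eta+o(\theta).$$

Fix $\theta$ so small that both quantities are negative and the path is interior. Each coordinate of $\gamma$ is smooth, with a derivative that never vanishes.

For $s'<s$, let $v=\bar N(\gamma(s),\gamma(s'))$ and $J(s',s)=\langle v,\dot\gamma(s)\rangle$. Each $v_x$ has the sign of $\dot\gamma_x$, and $J(s',s)$ is bounded above and below by positive multiples of $s-s'$. The ratio

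$$\Lambda(\tau)=\frac{\langle v,\gamma(s+\tau)-\gamma(s)\rangle}{J(s',s)}$$

is a convex combination of the three numbers $(\gamma_x(s+\tau)-\gamma_x(s))/\dot\gamma_x(s)$. Together with (11), this gives a constant $C\ge1$ such that, whenever $s-s'$ is small enough and $s+\tau\in[0,1]$,

$$\Lambda(\tau)\ge\tau-C\tau^2,\qquad\Lambda(\tau)\ge\frac\tau C\ \text{ if }\tau\ge0,\qquad\langle v,r-\gamma(s)\rangle\ge\frac{J(s',s)}C. \tag{15}$$

Put $M=2Ce^C$. We claim that

$$M\Lambda(\tau)+e^{-M\tau}-1\ge0. \tag{16}$$

If $M\tau\ge C$, this follows from the second bound in (15). If $M\tau\le C$, it follows from the first bound and the inequality $e^{-x}-1+x\ge e^{-C}x^2/2$, valid for $x\le C$.

**The three families.** Add a fourth point of weight 1. For small $\varepsilon>0$, set

$$z(s)=\varepsilon e^{-Ms},\qquad W(s)=z(s)\,\bar N(\rho+z(s),\rho).$$

The function $W$ lies between two positive multiples of $\varepsilon^2$. Starting from $s_0=1$, use the intermediate value theorem to choose $s_{i+1}\in[0,s_i)$ with $J(s_{i+1},s_i)=MW(s_i)$, for as long as possible. Each step has length of order $\varepsilon^2$, so the process stops at some $s_\ell=O(\varepsilon^2)$.

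Define $a_i=(\gamma(s_i),\rho+z(s_i))$ and $b_i=(\gamma(s_i),\rho)$, and let

$$\mathcal A=\bigcap_{i<\ell}\mathcal H(b_{i+1},a_i),\qquad\mathcal B=\{h:h(4)\le\rho\},\qquad\mathcal C=\mathcal H(b_0,b_\ell).$$

Evaluate the affine function defining $\mathcal H(b_{i+1},a_i)$. At $a_l$, with $\tau=s_l-s_i$, it equals

$$W(s_i)\big(M\Lambda(\tau)+e^{-M\tau}-1\big),$$

which is nonnegative by (16). At $r$, it is at least $W(s_i)(M/C-1)>0$ by (15). So $\mathcal A$ contains $r$ and every $a_l$, and the projection of $b_{i+1}$ onto $\mathcal A$ is $a_i$.

The family $\mathcal B$ contains $r$, and the projection of $a_i$ onto it is $b_i$. For small $\varepsilon$, continuity gives $\Theta_r(b_0,b_\ell)<0$, so $\mathcal C$ contains $r$ as well. The required cycle is

$$b_\ell\to a_{\ell-1}\to b_{\ell-1}\to\cdots\to a_0\to b_0\to b_\ell.$$

*Part (b).* We first show that one can always descend. Let $p,p'$ be finitely valued interior models with $K(p)>K(p')>0$. Choose a finite partition, with at least two cells, on which both are constant.

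On the interior models that are constant on these cells, $K$ is smooth and strictly convex. It vanishes at $r$ and tends to infinity at the boundary. Hence the value of $K$ and the direction from $r$ are smooth coordinates away from $r$. The dimension is at least two, so the sphere of directions is connected. There is therefore a smooth path from $p$ to $p'$ along which $K$ has negative derivative. By (11), finitely many steps with $\Theta_r<0$ carry $p$ to $p'$.

Next we show that one can ascend. Take the step $p\to q$ from Theorem 3(b), and let $\Delta=K(q)-K(p)>0$. Fix $\theta\in(0,1)$ with $\theta K(p)<K(y)/2$. Place a scaled copy of this step on $[0,\theta]$, and leave an arbitrary positive constant vector unchanged on $(\theta,1]$. The resulting step has $\Theta_r<0$ and raises $K$ by $\theta\Delta$. By choosing the constant vector, we can make it start at any prescribed level $K\ge K(y)/2$.

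From any level at least $K(y)$, descend by $\frac12\min(K(y),\theta\Delta)$ to the start of such a step, and then take the step. The net gain is at least $\theta\Delta/2$. Repeat until the level exceeds $K(h)$, and then descend to $h$. ∎

### F. Proof of Theorem 5

Suppose there is no cycle. The proof of Lemma 1 applies without change, so no $r\in U$ has a negative loop. Subdivide a closed polygon finely and use (11). This gives $\oint\omega_r\ge0$, and reversing the polygon gives $\oint\omega_r=0$.

Subtracting these identities for different $r$ shows that $\oint g(p)\,dp=0$ on every closed polygon. Thus $g$ is the Jacobian of a $C^1$ map. Since $g$ is symmetric and $U$ is convex, $g=\nabla^2\Phi$ for some $\Phi$. It follows that $\omega_r=d\,B_\Phi(r,\cdot)$.

Now consider the loop that jumps from $p$ to $q$ and returns along the segment in small steps. As the steps shrink, its sum tends to

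$$\sigma(r)=\Theta_r(p,q)+B_\Phi(r,p)-B_\Phi(r,q).$$

Hence $\sigma(r)\ge0$, which is (9).

Conversely, assume (9) and let $p\ne q$. The function $\sigma$ is affine and nonnegative on the open set $U$, and $\sigma(q)=B_\Phi(q,p)>0$. So $\sigma$ is strictly positive on $U$.

If $h_i$ is the projection of $h_{i-1}$ onto a convex set containing a model $r$, first-order optimality gives $\Theta_r(h_{i-1},h_i)\le0$. Averaging $\sigma$ over the population shows that $\mathbb E\,B_\Phi(r,h_i)<\mathbb E\,B_\Phi(r,h_{i-1})$ unless $h_i=h_{i-1}$. This rules out cycles. ∎

### G. Proof of Theorem 6

A Bregman projection $p\to q$ onto a hyperplane through $r$ satisfies $B_\Phi(r,p)=B_\Phi(r,q)+B_\Phi(q,p)$, so such projections cannot cycle. For the converse, assume there is no cycle of hyperplanes.

**Step 1: Half-space steps reduce to hyperplane steps.** Suppose $\Theta_r(p,q)<0$. Then $q\neq r$, and strict convexity gives $\Theta_r(r,q)>0$. In particular, $p\ne r$.

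Rotate a hyperplane through $r$ continuously, from one containing $p$ to the one with normal $N(r,p)$. The function $D(\cdot,p)$ is strictly convex and has a minimum, so it is coercive. Hence the projection $w$ of $p$ onto the rotating hyperplane exists and moves continuously from $p$ to $r$. At some moment $\Theta_r(w,q)=0$. So at most two projections onto hyperplanes through $r$ carry $p$ to $q$.

Consequently, there is no nonconstant closed sequence all of whose steps have $\Theta_r\le0$. By (11), there is also no closed $C^1$ curve with $\omega_r(\dot\gamma)<0$ throughout.

**Step 2: Integrability.** Suppose that $\omega_r\wedge d\omega_r\ne0$ at some point $p$. Choose $a,b$ in the kernel of $\omega_r$ at $p$ with $d\omega_r(a,b)<0$, and choose $e$ with $\omega_r(e)=1$ at $p$. Put $\xi(s)=a\cos s+b\sin s$ and

$$\gamma(s)=p+\varepsilon\xi(s)+\varepsilon^2z(s)e,$$

where $z$ is $2\pi$-periodic. Then, uniformly in $s$,

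$$\omega_r(\dot\gamma)=\varepsilon^2\big[(\partial_\xi\omega_r)(\dot\xi)+\dot z\big]+o(\varepsilon^2).$$

The first term in the bracket has mean $\frac12d\omega_r(a,b)<0$. Choose $z$ so that the bracket is constantly equal to this mean. For small $\varepsilon$, the curve contradicts Step 1. Thus $\omega_r\wedge d\omega_r=0$ for every $r$.

**Step 3: The matrix $g$ is a scalar multiple of a Hessian.** The forms $\theta_i=\sum_jg_{ij}\,dp_j$ are a basis at every point. We have $\omega_r=\sum_i(p-r)_i\theta_i$, and symmetry of $g$ gives $d\omega_r=\sum_i(p-r)_i\,d\theta_i$. Since $r$ is arbitrary, Step 2 yields

$$\theta_i\wedge d\theta_j+\theta_j\wedge d\theta_i=0\qquad\text{for all }i,j.$$

The case $i=j$ gives $d\theta_i=\sum_{l\ne i}a_{il}\,\theta_l\wedge\theta_i$ with $C^1$ coefficients. The case $i\ne j$ then gives $a_{il}=a_{jl}$ for distinct $i,j,l$. So there is a single $C^1$ form $\mu$ with $d\theta_i=\mu\wedge\theta_i$ for all $i$.

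Differentiating gives $d\mu\wedge\theta_i=0$ for all $i$. Since $n\ge3$, this forces $d\mu=0$. Write $\mu=d\varphi$. Then each $e^{-\varphi}\theta_i$ is closed, and symmetry gives $g=e^\varphi\nabla^2\Phi$ for some $\Phi$.

**Step 4: The projections agree.** The gradient of a differentiable, strictly convex function on $\mathbb R^n$ is a bijection onto an open convex set [18, Thm. 26.5]. Here it is a diffeomorphism, because $\nabla^2\Phi$ is positive definite.

Fix $p\ne q$ and put $\zeta=\nabla\Phi(p)-\nabla\Phi(q)$. The path $\gamma(s)=(\nabla\Phi)^{-1}(\nabla\Phi(q)+s\zeta)$, $s\in[0,1]$, runs from $q$ to $p$ and satisfies

$$\omega_r(\dot\gamma)=e^{\varphi(\gamma)}\,\zeta^T(\gamma-r).$$

Suppose $\zeta$ is not parallel to $N(q,p)$. Then $\zeta^Tr$ is unbounded above on the hyperplane $\{r:\Theta_r(p,q)=0\}$. Choose $r$ in this hyperplane so that $\omega_r(\dot\gamma)<0$ along the whole path. The step $p\to q$, followed by a fine subdivision of $\gamma$, contradicts Step 1.

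Thus $N(q,p)$ is a multiple of $\nabla\Phi(q)-\nabla\Phi(p)$. The multiple is positive, since both vectors have positive inner product with $q-p$. The first-order conditions for the two projections therefore coincide on every closed convex set. ∎

### H. Proof of Theorem 7

Take $\rho=1/c$, so that $r=u$. For (a), use the cycles from Lemma 1 and Theorem 3, with $\Theta_u=0$ if $\alpha=0$ and $\Theta_u<0$ if $\alpha>0$. Put $P_{Y|X}=y=h_0$. For (b), use the steps from Theorem 4(b).

Consider one step $p\to q$. Let $\vartheta=\Theta_u(p,q)$, and let $v$ be $N(q,p)$ minus the average of its coordinates. Then

$$\sum_jv_j=0,\qquad\langle v,q\rangle=\vartheta,\qquad\mathcal H(p,q)=\{h:\langle v,h\rangle\ge\vartheta\}.$$

It suffices to construct an attribute whose fair set contains $q$ and lies inside $\mathcal H(p,q)$. The attributes for different steps are drawn independently given $(X,Y)$. There are finitely many steps, so one bound on $\alpha$ serves for all of them.

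**Overall accuracy equality.** Suppose $\sum_le_l=0$ and $|e_l|<y_l$. Set

$$\Pr(S=\pm\mid X,Y=l)=\tfrac12(1\pm e_l/y_l).$$

Both groups have probability $\frac12$, and their accuracies are $\langle y\pm e,h\rangle$. The criterion becomes $|\langle e,h\rangle|\le\alpha\langle y,h\rangle$.

If $\alpha=0$, take $e=\varepsilon v$ with $\varepsilon$ small. If $\alpha>0$ is small, take

$$e=\alpha\Big(y-u+\frac{v}{c\vartheta}\Big).$$

Then the inequality $\langle e,h\rangle\le\alpha\langle y,h\rangle$ is equivalent to $\langle v,h\rangle\ge\vartheta$. It holds with equality at $q$, so $q$ is fair. This proves (b) and this case of (a).

**Statistical parity.** Enlarge the population by an independent uniform permutation $\pi$ of $[c]$. Replace every model in the cycle by $h_j(x,\pi)=h_{\pi(j)}(x)$. This leaves $\vartheta$ unchanged. Symmetry gives $\mathbb E v_s=0$, $\mathbb Eq_j=1/c$, and

$$\mathbb E[v_sq_j]=\frac\vartheta c\ \text{ if }s=j,\qquad\mathbb E[v_sq_j]=-\frac{\vartheta}{c(c-1)}\ \text{ if }s\ne j.$$

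For $s\in[c]$, let $\Pr(S=s\mid X,Y)=(1+\varepsilon v_s)/c$. Here $\varepsilon=\alpha/|\vartheta|$ if $\alpha>0$, and $\varepsilon$ is any small positive number if $\alpha=0$. Statistical parity reads

$$\varepsilon\,|\mathbb E[v_sh_j]|\le\alpha\,\mathbb Eh_j\qquad\text{for all }s,j.$$

The model $q$ satisfies these inequalities. Summing those with $s=j$ shows that every fair $h$ has $\langle v,h\rangle\ge-\alpha/\varepsilon=\vartheta$.

**Equalized odds.** On the same enlarged population, with $\alpha=0$ and $\varepsilon$ small, let

$$\Pr(S=s\mid X,Y=l)=\frac1c\Big(1+\frac{\varepsilon v_s}{y_l}\Big).$$

Then

$$\Pr(\widehat Y=j\mid Y=l,S=s)-\Pr(\widehat Y=j\mid Y=l)=\frac{\varepsilon\,\mathbb E[v_sh_j]}{\mathbb E\,y_l}.$$

The fair set is therefore the same as for statistical parity with $\alpha=0$. ∎
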